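# Near-Optimal $\ell_0$ Estimation of Local Linear Patterns in Images in Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract:* The broken adaptive ridge is a computable substitute for the $\ell_0$ penalty on linear contrasts of regression coefficients. We show that, for two-dimensional images, the $\ell_0$ denoising problem itself has a polynomial-time approximation scheme, provided that the contrasts are the translates of fixed rational stencils whose polynomials have no common factor. This covers trend filters of every order and generic banks of two or more filters. Arbitrary pixel weights and missing pixels are allowed. The algorithm returns an image with at most $(1+\delta)s$ nonzero contrasts, whose residual sum of squares is at most $1+\eta$ times that of the best real-valued image with $s$ nonzero contrasts. For fixed $\delta$, its running time is polynomial in the input length and $1/\eta$, although the exponent is large. The main tool is a rounding lemma that preserves exact linear relations. Without the condition on common factors, the conclusion can fail unless P = NP. For sub-Gaussian errors, we deduce an oracle inequality with the minimax rate. Under restricted eigenvalue and minimum signal conditions, we also obtain the oracle property with far more pixels than observations.

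*Key words and phrases:* Approximation scheme, best subset selection, broken adaptive ridge, cosparse projection, oracle estimator, trend filtering.

## 1. Introduction

Many arrays of coefficients obey simple local relations. An image may be constant, affine, or annihilated by a bank of filters, except along a few edges and creases. Such a pattern is described by contrasts $\mathbf d_1,\dots,\mathbf d_K$ for which most of the values $\mathbf d_k'\boldsymbol\beta$ are zero. The natural estimator minimizes the residual sum of squares subject to a bound on the number of nonzero contrasts. Its risk is well understood (Birgé and Massart, 2001), but for general contrasts it is NP-hard to compute (Tillmann *et al.*, 2014).

Dai *et al.* (2020) replaced the count by an iteratively reweighted quadratic penalty, the broken adaptive ridge (BAR); see also Rippe *et al.* (2012) and Frommlet and Nuel (2016). Their aim was a single method for all local linear patterns, with images as a leading application. Their oracle theorem, however, covers neither denoising at a fixed signal-to-noise ratio nor designs with more coefficients than observations. It leaves open whether the performance of the $\ell_0$ estimator can be attained in polynomial time for general local patterns.

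The closest results concern first differences. The graph cut algorithm of Boykov *et al.* (2001) loses a factor of two in the penalty. Fan and Guan (2018) showed that it attains the minimax denoising rate, and Xu and Fan (2021) extended it to nearly isometric designs. For higher-order patterns there are convex trend filters (Wang *et al.*, 2016; Sadhanala *et al.*, 2024), which penalize a different quantity. There are also dyadic partitioning methods (Donoho, 1997; Chatterjee and Goswami, 2021), for which refining a pattern can cost a logarithmic factor. Giryes *et al.* (2014) developed a recovery theory for general contrasts that *assumes* a near-optimal $\ell_0$ projection, and supplied exact projections for one-dimensional difference penalties. We know of no earlier constant-factor guarantee for higher-order or general filters on images.

In this study, we construct such a projection, with any prescribed accuracy, for every fixed family of rational two-dimensional stencils without a common polynomial factor. These are exactly the families whose unpenalized space has bounded dimension as the image grows. The result has three features. First, it treats the constrained problem as well as the penalized one, with real coefficients, exact zeros and arbitrary pixel weights. Second, it needs no incoherence or condition number assumption on the contrasts. Third, for sub-Gaussian errors it yields rate-optimal estimators. These have the oracle property under restricted eigenvalue and minimum signal conditions that allow $p\gg n$. We also show that the assumption on common factors cannot simply be removed, unless P = NP.

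The main difficulty does not arise for first differences. With general stencils, neighboring pieces of an image can be tied by exact linear relations, and these relations propagate along arbitrarily long chains. Ordinary discretization destroys them. We show that, after a small fraction of the relations is given up, all pixel values can be drawn from one polynomial-size set that is computable without knowing the pattern.

The proof uses a theorem of Dvořák and Sereni (2020) on planar graphs. It also uses the principle that linear systems of small depth have short dependencies, which appears in Kardoš *et al.* (2017) and, in a related form, in Brand *et al.* (2021). The resulting finite problem is solved by adapting the dissections of Arora (1998) and Mitchell (1999).

Section 2 describes the problem and gives examples. Section 3 states the approximation and oracle properties, and Section 4 gives the algorithms. Section 5 discusses the scope of the results. Complete proofs are in the Supplementary Material that follows it.

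## 2. The $\ell_0$ procedure for local linear patterns

Let $\Omega=\{1,\dots,N\}^2$ and $p=N^2$. An image is a vector $\boldsymbol\beta\in\mathbb R^\Omega$. A *stencil* is a nonzero, finitely supported array $h:\mathbb Z^2\to\mathbb Q$. Fix stencils $h_1,\dots,h_J$ that do not depend on $N$. After translating them, we may assume that each
$$P_j(z_1,z_2)=\sum_{u,v}h_j(u,v)z_1^uz_2^v$$
is a polynomial divisible by neither $z_1$ nor $z_2$. The contrasts $\mathbf d_1,\dots,\mathbf d_K$ are all translates of the stencils that are supported in $\Omega$, and $\mathbf D$ is the matrix with rows $\mathbf d_k'$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. Given weights $\omega_x\ge0$, put $\|\mathbf v\|_\omega^2=\sum_x\omega_xv_x^2$. A zero weight represents a missing pixel. The best subset problem is
$$\mathrm{RSS}(s_1,s_2)=\min\{\|\mathbf y-\boldsymbol\beta\|_\omega^2:\ \boldsymbol\beta\in\mathbb R^\Omega,\ \|\boldsymbol\beta\|_0\le s_1,\ \|\mathbf D\boldsymbol\beta\|_0\le s_2\},\tag{2.1}$$
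and its penalized form is the minimization of
$$F(\boldsymbol\beta)=\|\mathbf y-\boldsymbol\beta\|_\omega^2+\lambda_1\|\boldsymbol\beta\|_0+\lambda_2\|\mathbf D\boldsymbol\beta\|_0.\tag{2.2}$$
A BAR step replaces the indicator of $\mathbf d_k'\boldsymbol\beta\neq0$ by $(\mathbf d_k'\boldsymbol\beta)^2/(\mathbf d_k'\tilde{\boldsymbol\beta})^2$, where $\tilde{\boldsymbol\beta}$ is the previous iterate. We work with (2.1) and (2.2) directly.

**Example 2.1** (*Fused estimator*). Take $P_1=1-z_1$ and $P_2=1-z_2$. Then (2.2) is the criterion imitated by the two-dimensional fused BAR. Discretization is harmless here, because equal values remain equal after rounding.

**Example 2.2** (*Trend filter*). Take $P_1=(1-z_1)^r$ and $P_2=(1-z_2)^r$, with any further stencils if desired. For $r=2$, a continuous crease along a column costs one nonzero contrast per row, whereas a generic break costs two. Rounding the polynomial pieces separately turns creases into breaks. It can therefore double the penalty, however fine the rounding is.

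**Example 2.3** (*Filter bank*). Let $h_1$ be arbitrary and prescribe the support of $h_2$. Unless the entries of $h_2$ lie in one of finitely many proper subspaces, $P_1$ and $P_2$ have no common factor. Thus generic banks of two or more filters are covered, including those whose null spaces consist of oscillating or exponentially growing arrays.

## 3. Approximation and oracle properties

The computational results need only condition (A1) below. The other conditions concern the errors and the design in the model $\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon$, where $\mathbf X$ is a fixed $n\times p$ matrix. Let $c_1$ be the total number of nonzero stencil entries, so that each pixel occurs in at most $c_1$ contrasts.

(A1) The polynomials $P_1,\dots,P_J$ have no nonconstant common factor.

(A2) The errors are independent, and $E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all real $t$ and a known $\sigma>0$.

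(A3) For a known integer $q\ge\max(1,\|\mathbf D\boldsymbol\beta_0\|_0)$ and a known constant $C_0>1$,
$$C_0^{-1}\|\boldsymbol\beta\|^2\le n^{-1}\|\mathbf X\boldsymbol\beta\|^2\le C_0\|\boldsymbol\beta\|^2\quad\text{whenever }\|\mathbf D\boldsymbol\beta\|_0\le Lq,$$
where $T=\lceil12C_0^4\rceil$ and $L=2\max(4T,c_1)$.

All inputs to algorithms are rational numbers written in binary. The degree of a polynomial running time may depend on the stencils and on $\delta$. The letter $C$ denotes a constant that depends only on the stencils, and also on $C_0$ when (A3) is in force.

If $R$ is a rectangle of pixels or $R=\mathbb Z^2$, let $\mathcal N(R)$ be the space of arrays on $R$ that are orthogonal to all stencil translates supported in $R$. Let $R^{+t}$ be the rectangle $R$ enlarged by $t$ pixels on every side.

**Lemma 1.** *Under (A1), there are positive integers $m,a,a'$ such that every stencil fits in an $a\times a$ square and:*

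(a) *$\dim\mathcal N(R)\le m$ for $R=\mathbb Z^2$ and for every rectangle with both sides at least $a$;*

(b) *an element of $\mathcal N(\mathbb Z^2)$ is determined by its values on any $a\times a$ square;*

(c) *if the sides of $R$ are at most $6a$, each element of $\mathcal N(R^{+a'})$ agrees on $R$ with an element of $\mathcal N(\mathbb Z^2)$;*

(d) *$\mathcal N(\mathbb Z^2)$ has a rational basis whose values on $\Omega$ are computable in time polynomial in $N$.*

*If (A1) fails, then $\dim\ker\mathbf D\ge N$.*

**Remark 1.** Hence (A1) holds exactly when $\dim\ker\mathbf D$ stays bounded. On the infinite lattice, this equivalence is classical in two-dimensional systems theory (Fornasini *et al.*, 1993). In Lemmas 2 and 3 we assume that $N\ge6a+2a'$. For smaller images, (2.1) is solved exactly by enumerating the patterns.

**Lemma 2** (Rounding). *Suppose that (A1) holds, and fix $\delta>0$. Given $\mathbf y$, $\omega$, $\rho\ge0$ and $\eta\in(0,1]$, one can compute, in time polynomial in the input length and $1/\eta$, a set $\mathcal G\subset\mathbb Q$ that contains zero and has the following property. For every $\boldsymbol\beta\in\mathbb R^\Omega$ with $\|\mathbf y-\boldsymbol\beta\|_\omega\le\rho$, there is a $\boldsymbol\gamma\in\mathcal G^\Omega$ with*
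$$\|\boldsymbol\gamma-\boldsymbol\beta\|_\omega\le\eta\rho,\qquad\|\boldsymbol\gamma\|_0\le\|\boldsymbol\beta\|_0,\qquad\|\mathbf D\boldsymbol\gamma\|_0\le(1+\delta)\|\mathbf D\boldsymbol\beta\|_0.$$

**Lemma 3.** *Suppose that (A1) holds, and fix $\delta>0$. Given $\mathbf y$, $\omega$, integers $s_1,s_2\ge0$ and a finite set $\mathcal G\subset\mathbb Q$ containing zero, one can compute in polynomial time a $\hat{\boldsymbol\gamma}\in\mathcal G^\Omega$ with $\|\hat{\boldsymbol\gamma}\|_0\le s_1$, $\|\mathbf D\hat{\boldsymbol\gamma}\|_0\le(1+\delta)s_2$ and*
$$\|\mathbf y-\hat{\boldsymbol\gamma}\|_\omega\le\min\{\|\mathbf y-\boldsymbol\gamma\|_\omega:\ \boldsymbol\gamma\in\mathcal G^\Omega,\ \|\boldsymbol\gamma\|_0\le s_1,\ \|\mathbf D\boldsymbol\gamma\|_0\le s_2\}.$$

**Theorem 1** (Approximation scheme). *Suppose that (A1) holds, and fix $\delta\in(0,1]$.*

(i) *Given $\mathbf y$, $\omega$, integers $s_1,s_2\ge0$ and $\eta\in(0,1]$, Algorithm 1 runs in time polynomial in the input length and $1/\eta$, and returns a $\hat{\boldsymbol\beta}$ with*
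$$\|\hat{\boldsymbol\beta}\|_0\le s_1,\qquad\|\mathbf D\hat{\boldsymbol\beta}\|_0\le(1+\delta)s_2,\qquad\|\mathbf y-\hat{\boldsymbol\beta}\|_\omega^2\le(1+\eta)\,\mathrm{RSS}(s_1,s_2).$$

(ii) *Given $\mathbf y$, $\omega$ and $\lambda_1,\lambda_2\ge0$, one can compute in polynomial time a $\hat{\boldsymbol\beta}$ with $F(\hat{\boldsymbol\beta})\le(1+\delta)\min F$.*

**Remark 2.** The excess number of contrasts is proportional to $s_2$, even when $s_2\ll p$. Fitting blocks of bounded size separately would give an excess proportional to $p$. The next result shows that some condition on the stencils is needed.

**Theorem 2.** *For the single stencil $P_1=(1-z_1)(1-z_2)$, there is a $\delta>0$ for which no polynomial-time algorithm has the guarantee of Theorem 1(i), unless P = NP. This holds even for $\eta=1$ and weights in $\{0,1\}$.*

We turn to the statistical consequences. Define $H(0)=0$ and $H(s)=s\{1+\log_+(K/s)\}$ for $s>0$. This function is nondecreasing and subadditive.

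**Theorem 3** (Oracle inequality). *Suppose that (A1) and (A2) hold, and that $y_x=\beta_{0x}+\omega_x^{-1/2}\varepsilon_x$ is observed wherever $\omega_x>0$. For every $\boldsymbol\beta_0$, all weights and every $u\ge0$, the polynomial-time estimator of Section 4.3 satisfies, with probability at least $1-e^{-u}$,*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\omega^2\le\inf_{\boldsymbol\beta}\Big[4\|\boldsymbol\beta-\boldsymbol\beta_0\|_\omega^2+C\sigma^2\{H(\|\mathbf D\boldsymbol\beta\|_0)+1+u\}\Big].$$

**Remark 3.** The class $\{\|\mathbf D\boldsymbol\beta\|_0\le s\}$ contains every image with $\lfloor s/c_1\rfloor$ nonzero pixels. For unit weights, Gaussian errors and $c_1\le s\le K$, the rate $\sigma^2H(s)$ is therefore minimax, by the lower bound for sparse normal means (Birgé and Massart, 2001). The estimator attains it without knowing $s$.

For $S\subset\{1,\dots,K\}$, let $V_S=\{\boldsymbol\beta:\mathbf d_k'\boldsymbol\beta=0\text{ for }k\notin S\}$. Let $S_0$ be the support of $\mathbf D\boldsymbol\beta_0$, and put $b_n=\min_{k\in S_0}|\mathbf d_k'\boldsymbol\beta_0|$ and $r_n=\sigma\{H(q)/n\}^{1/2}$. The *oracle estimator* is the least squares estimator over $V_{S_0}$.

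**Theorem 4** (Oracle property). *Suppose that (A1)–(A3) hold, and let $\hat{\boldsymbol\beta}^{(j)}$ be the iterates of Section 4.2. There is a constant $C_1$, depending only on $C_0$ and the stencils, such that with probability at least $1-e^{-H(q)}$:*

(i) *for all $j\ge0$,*
$$\|\hat{\boldsymbol\beta}^{(j)}-\boldsymbol\beta_0\|\le\{1-1/(2C_0^2)\}^j\|\boldsymbol\beta_0\|+C_1r_n;$$

(ii) *if the first term on the right is at most $C_1r_n$, and the threshold $\tau$ satisfies $2C_1r_n\max_k\|\mathbf d_k\|<\tau\le b_n/2$, then $\hat S=\{k:|\mathbf d_k'\hat{\boldsymbol\beta}^{(j)}|>\tau\}$ equals $S_0$. Hence least squares over $V_{\hat S}$ gives the oracle estimator.*

**Remark 4.** The failure probability is at most $1/K$, so the refitted estimator inherits any limit law of the oracle estimator as $N\to\infty$. The constant $C_0$ is arbitrary. Suppose that the rows of $\mathbf X$ are independent and identically distributed centered Gaussian vectors, with covariance eigenvalues in $[4/C_0,C_0/4]$. Then (A3) holds with probability at least $1-2e^{-n/C}$ once $n\ge CH(q)$, by the singular value bounds of Davidson and Szarek (2001) and a union bound over the spaces $V_S$.

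The conditions of Dai *et al.* (2020) require $p\le n$ and $b_n^2\gg p|S_0|/\sqrt n$. Here $b_n^2\ge C\sigma^2H(q)/n$ suffices. Their theorem, on the other hand, allows nonlocal contrasts and needs only a finite error variance.

## 4. Algorithm

### 4.1. Weighted least squares implementation

Put $a_0=2a+a'$. Partition $\{1,\dots,N\}$ into intervals, of which the first and last have length $a_0$ and the others have lengths in $[a,2a]$. Products of two intervals are called *blocks*, and rectangles made of blocks are called *boxes*.

A *dissection* splits $\Omega$ into two boxes by a horizontal or vertical *cut*, and continues recursively until only blocks remain. Two blocks that face each other across a cut form a *domino*. A contrast is either supported in one block, or it *belongs* to the first cut that splits its support. In the latter case, its support lies in the dominoes of that cut.

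Fix an integer $r\ge1$. A *certificate* for a cut is a $\mathcal G$-valued array $\mathbf g$, defined on at most $4r+1$ disjoint rectangles of consecutive dominoes of the cut. On each such rectangle $R$, we require that $R$ is a single domino or that $\mathbf g|_R\in\mathcal N(R)$. By Lemma 1(a), an element of $\mathcal N(R)$ is determined by its values at $m$ or fewer suitably chosen pixels. Hence, for fixed $r$, all certificates can be listed in polynomial time.

A *configuration* consists of a dissection, a certificate for each cut, and a $\boldsymbol\gamma\in\mathcal G^\Omega$ that agrees with every certificate. Its *charge* counts:

- each contrast supported in one block with $\mathbf d_k'\boldsymbol\gamma\ne0$;
- each contrast belonging to a cut, unless it is supported in the domain of that cut's certificate $\mathbf g$ and $\mathbf d_k'\mathbf g=0$.

The charge is at least $\|\mathbf D\boldsymbol\gamma\|_0$.

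Dynamic programming minimizes $\|\mathbf y-\boldsymbol\gamma\|_\omega^2$ over configurations with given bounds on $\|\boldsymbol\gamma\|_0$ and on the charge. A state consists of a box, the certificates of the at most four earlier cuts that contain its sides, and two integer budgets for the box. The dominoes of all other earlier cuts miss the box. For a single block, we enumerate the $\mathcal G$-valued arrays. For a larger box, we try every cut and every certificate, deduct the charge of that cut, and try every division of the remaining budgets between the two parts. The numbers of states and transitions are polynomial.

---

**Algorithm 1:** Approximate $\ell_0$ projection

1. Input $\mathbf y,\omega,s_1,s_2,\delta,\eta$. Compute a polynomially bounded integer $\Lambda$ such that $\mathrm{RSS}(s_1,s_2)$ is zero or lies in $[4^{-\Lambda},4^\Lambda]$.
2. For each $\rho\in\{0\}\cup\{2^j:|j|\le\Lambda\}$:
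   - compute the set $\mathcal G$ of Lemma 2, with accuracies $\delta/3$ and $\eta/6$;
   - apply Lemma 3, with accuracy $\delta/3$ and budgets $s_1$ and $\lfloor(1+\delta/3)s_2\rfloor$.
3. Return the output with the smallest residual sum of squares.

---

### 4.2. Implementation for a general design

We use projected gradient descent with an enlarged sparsity level, a device that Jain *et al.* (2014) used for sparse vectors. With $T$ as in (A3), put
$$s^{(0)}=q,\qquad s^{(i+1)}=\lfloor(1+1/T)s^{(i)}\rfloor+q.$$
Given $\mathbf z$, let $\mathbf b_i$, for $0\le i\le T$, be the output of Algorithm 1 with data $\mathbf z$, unit weights, budgets $(p,s^{(i)})$, $\delta=1/T$ and $\eta=1/(Tp)$. Put $R_i=\|\mathbf z-\mathbf b_i\|^2$. Define $\mathcal P(\mathbf z)=\mathbf b_i$ for an index $i<T$ that minimizes $R_i-R_{i+1}$.

Start from $\hat{\boldsymbol\beta}^{(0)}=\mathbf 0$ and set $\hat{\boldsymbol\beta}^{(j+1)}=\mathcal P(\mathbf z^{(j)})$, where $\mathbf z^{(j)}$ is
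$$\hat{\boldsymbol\beta}^{(j)}+(nC_0)^{-1}\mathbf X'(\mathbf y-\mathbf X\hat{\boldsymbol\beta}^{(j)})$$
rounded to a fixed dyadic grid with Euclidean error at most $\sigma/\sqrt n$. The rounding keeps the inputs of successive projections of polynomial length.

### 4.3. Choice of tuning parameters

In the setting of Theorem 3, first round $\mathbf y$ to rational values, changing it by at most $\sigma$ in $\|\cdot\|_\omega$. For $s=0,\dots,K$, let $\hat{\boldsymbol\beta}_s$ be the output of Algorithm 1 with budgets $(p,s)$, $\delta=1$ and $\eta=1/p$. The estimator is $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}_{\hat s}$, where $\hat s$ minimizes
$$\|\mathbf y-\hat{\boldsymbol\beta}_s\|_\omega^2+A\sigma^2H(s)$$
and $A$ is a sufficiently large constant determined by the stencils.

## 5. Discussion

For fixed two-dimensional stencils without a common factor, the denoising criterion that motivates the BAR can be minimized to any fixed relative accuracy in polynomial time. The minimax rate of $\ell_0$ estimation is attainable in polynomial time as well.

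These are results about what is computable. The exponent given by our proof is exponential in a power of $1/\delta$, so the algorithm is not a practical replacement for the BAR, and we report no simulations. The proof uses planarity and does not cover three-dimensional arrays. Theorem 2 exhibits one hard family with a common factor, and it uses missing pixels. We do not classify all such families.

## Supplementary Material

### S1. Proof of Lemma 1

Let $w\ge1$ bound the degree of every $P_j$ in each variable, and let $P_1$ have degrees $(u,v)$. By (A1), each irreducible factor of $P_1$ divides $\sum_jt_jP_j$ only when $(t_j)$ lies in a proper subspace. Hence some nonzero combination $\tilde P=\sum_jt_jP_j$ is coprime to $P_1$.

Identify the arrays on an $A\times B$ rectangle $R$ with the space $\Pi_{A,B}$ of polynomials of degrees less than $A$ and $B$. For $A,B\ge2w$,
$$\mathcal N(R)^\perp\supset P_1\Pi_{A-u,B-v}+\tilde P\,\Pi_{A-w,B-w}.$$
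By coprimality, the intersection of the two summands lies in $P_1\tilde P\,\Pi_{A-w-u,B-w-v}$. Therefore
$$\dim\mathcal N(R)\le AB-(A-u)(B-v)-(A-w)(B-w)+(A-w-u)(B-w-v)=w(u+v).$$
Take $m=2w^2$. Finitely many independent elements of $\mathcal N(\mathbb Z^2)$ remain independent on a large square. Hence $\dim\mathcal N(\mathbb Z^2)\le m$, and restriction to some square of side $a\ge2w$ is injective. Since the space is translation invariant, (a) and (b) follow.

Let $\mathcal I$ be the linear span of all stencil translates. Then $\mathcal N(\mathbb Z^2)$ is the space of linear functionals on finitely supported arrays that vanish on $\mathcal I$. For a rectangle $R$, the elements of $\mathcal I$ supported in $R$ form a finite-dimensional space. A basis of it can be written using finitely many translates, all supported in $R^{+a'}$ for some $a'$. One value of $a'$ serves for the finitely many shapes with sides at most $6a$.

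An element of $\mathcal N(R^{+a'})$ thus defines a functional on the arrays supported in $R$, and this functional vanishes on those in $\mathcal I$. It extends to a functional that vanishes on all of $\mathcal I$, which proves (c).

Because $\mathcal I$ is spanned by rational arrays, $\mathcal N(\mathbb Z^2)$ has a rational basis. The two unit shifts act on this basis by fixed rational matrices, and taking their powers proves (d).

Finally, suppose that the $P_j$ have a common factor $Q$ of positive degree in, say, $z_1$. The row space of $\mathbf D$ then lies in $Q\,\Pi_{N-1,N}$, so $\dim\ker\mathbf D\ge N$. ∎

### S2. Proof of Lemma 2

The empty graph has *treedepth* zero. A graph has treedepth at most $t$ if each component has a vertex whose deletion leaves that component with treedepth at most $t-1$. We use the following result.

**Fact** (Dvořák and Sereni, 2020, Corollary 32). *For each integer $\alpha\ge2$, there is a $t=O(\alpha^3\log\alpha)$ with the following property. Every planar graph has a random vertex set $Y$ that contains each vertex with probability at most $1/\alpha$, and whose deletion always leaves treedepth at most $t$.*

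Fix $\boldsymbol\beta$ as in the lemma, and let $s=\|\mathbf D\boldsymbol\beta\|_0$. Call a contrast *active* if it is nonzero at $\boldsymbol\beta$. Steps 1–4 construct $\boldsymbol\gamma$ and are not carried out by the algorithm. Step 5 constructs $\mathcal G$ without reference to $\boldsymbol\beta$.

*Step 1: Pieces of bounded dimension.* The blocks of Section 4.1 are corner, side or inner blocks. An inner block $B$ satisfies $B^{+a_0}\subset\Omega$. Call it *good* if no active contrast meets $B^{+a_0}$, and *bad* otherwise. A side block shares an edge with exactly one inner block, and is given the status of that block. There are at most $Cs$ bad blocks. Partition $\Omega$ into *pieces* of three kinds.

- A *region* is an edge-connected component of good inner blocks. For each of its blocks $B$, Lemma 1(c) shows that $\boldsymbol\beta$ agrees on $B^{+2a}$ with an element of $\mathcal N(\mathbb Z^2)$. Since $B^{+2a}$ contains the adjacent inner blocks, Lemma 1(b) shows that one element serves for the whole region.
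- A *run* is a maximal sequence of consecutive good side blocks on one side of $\Omega$. It is a rectangle $R$ that meets no active contrast, so $\boldsymbol\beta|_R\in\mathcal N(R)$. The adjacent inner blocks lie in one region, called the region of the run.
- Each bad block and each corner block is a piece by itself.

Let $\mathcal U$ be the space of images that agree on each region with some element of $\mathcal N(\mathbb Z^2)$, and whose restriction to each run $R$ lies in $\mathcal N(R)$. Then $\boldsymbol\beta\in\mathcal U$. The space $\mathcal U$ is a direct sum over the pieces, and each summand has dimension at most $M=\max(m,a_0^2)$.

We choose coordinates on $\mathcal U$ as follows. On a region, use the basis of Lemma 1(d). On a run $R$, use the basis of $\mathcal N(R)$ produced by a fixed Gaussian elimination procedure. On the other pieces, use pixel indicators.

*Step 2: Giving up a few relations.* A *cell* is a $2\times2$ group of adjacent blocks. Assign each contrast to one cell containing its support. Call a cell *soft* if it contains a bad block. At most $Cs$ contrasts are assigned to soft cells. Apart from the four corner cells, a cell that is not soft meets either one region only, or one run and its region.

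Form a graph $\Gamma$ whose vertices are the pieces and the soft cells. Join each soft cell to the pieces that it meets, and each run to its region. This graph is planar. Indeed, take the grid graph of the blocks, and add a vertex in each bounded face, joined to its four blocks. Then $\Gamma$ is obtained by contracting the pieces and deleting vertices and edges.

Take $Y$ from the Fact, with $t\ge1$. *Discard* a soft cell if $Y$ contains the cell, one of its pieces, or the region of one of its runs. This happens with probability at most $9/\alpha$. For $\alpha\ge9C/\delta$, we can therefore fix $Y$ so that at most $\delta s$ contrasts are assigned to discarded cells.

Let $\Gamma'$ be $\Gamma$ without the discarded cells. Every vertex of $Y$ that remains is a piece.

- If it is a bad or corner block, it is isolated.
- If it is a region, its component is the star formed by the region and its runs.
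- If it is a run whose region is not in $Y$, it is a leaf attached to that region.

Stars have treedepth at most two, and attaching leaves raises treedepth by at most one. Hence $\Gamma'$ has treedepth at most $t+1$.

Let $Z$ index the inactive contrasts that are not assigned to discarded cells, and put
$$W=\{\boldsymbol\gamma\in\mathcal U:\ \mathbf d_k'\boldsymbol\gamma=0\text{ for }k\in Z,\ \ \gamma_x=0\text{ whenever }\beta_x=0\}.$$
Then $\boldsymbol\beta\in W$, and every element of $W$ satisfies the two sparsity bounds of the lemma.

*Step 3: All minimal dependencies are short.* Let $\mathcal F$ be the indexed family of functionals on $\mathcal U$ that consists of the $\mathbf d_k$ with $k\in Z$ and all pixel evaluations $\mathbf e_x$. Write them as vectors in the coordinates of Step 1. A *circuit* is a minimal linearly dependent subfamily; a zero vector is a circuit of size one. We claim that every circuit of $\mathcal F$ has size at most
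$$c=2^{16M+4M(t+1)}.\tag{S.1}$$

We need two observations. First, if a family splits into subfamilies that use disjoint sets of coordinates, every circuit lies in one subfamily.

Second, suppose that one coordinate is set to zero in all vectors, and that all circuits of the new family have size at most $\ell$. Then all old circuits have size at most $2\ell$. To see this, note that the linear relations on an old circuit form a line, spanned by a relation of full support. After the change, the rank drops by at most one, so these relations form a space of dimension at most two. That space is spanned by at most two relations supported on new circuits. It contains the old relation, so those new circuits cover the old one.

Now set to zero the coordinates of all pieces that meet a corner cell. There are at most $16M$ such coordinates, and the contrasts assigned to corner cells become zero. Every other functional involves one piece, or a run and its region, or the pieces of one soft cell of $\Gamma'$. Thus the nonzero vectors split according to the components of $\Gamma'$, and we may treat each component separately.

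In a component, delete a vertex that lowers its treedepth. If that vertex is a piece, set its coordinates to zero. If it is a cell, set the coordinates of all its pieces to zero. At most $4M$ coordinates are affected.

The nonzero vectors again split according to the remaining components. Indeed, a functional assigned to a deleted cell is now zero. The remaining pieces of any other functional are still joined through its cell, or through the edge between a run and its region. After $t+1$ rounds all vectors are zero, and the two observations give (S.1).

*Step 4: Rounding inside $W$.* For each $x$ with $\omega_x>0$, take a rational grid $\mathcal G_x$ of $O(p^2/\eta)$ points such that every number within $\rho/\sqrt{\omega_x}$ of $y_x$ is within $\eta\rho/(p^2\sqrt{\omega_x})$ of the grid. If $\rho=0$, take $\mathcal G_x=\{y_x\}$. Put $\mathcal G_0=\{0\}\cup\bigcup_x\mathcal G_x$.

Restrict the functionals $\sqrt{\omega_x}\,\mathbf e_x$ to $W$. As in Auerbach's lemma, choose among them a basis of their span whose determinant has the largest absolute value, and let $\mathcal B_1$ be its set of pixels. By Cramer's rule, each $\sqrt{\omega_x}\,\mathbf e_x$ is a combination of this basis with coefficients in $[-1,1]$. Enlarge $\mathcal B_1$ to a set $\mathcal B$ of pixels whose evaluations form a basis of the dual of $W$.

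Define $\boldsymbol\gamma\in W$ by its values on $\mathcal B$. For $x\in\mathcal B_1$, let $\gamma_x$ be a point of $\mathcal G_x$ nearest to $\beta_x$. For $x\in\mathcal B\setminus\mathcal B_1$, let $\gamma_x=0$. Since $\sqrt{\omega_x}|y_x-\beta_x|\le\rho$, we have $\sqrt{\omega_x}|\gamma_x-\beta_x|\le\eta\rho/p^2$ on $\mathcal B_1$. The same quantity is then at most $\eta\rho/p$ at every pixel, so $\|\boldsymbol\gamma-\boldsymbol\beta\|_\omega\le\eta\rho$.

*Step 5: The set $\mathcal G$.* Every coordinate of a member of $\mathcal F$ has the form
$$\sum_{x\in E}f(x)\psi(x).$$
Here $f$ is a contrast or a pixel indicator, $E$ is a subset of its support, and $\psi$ is one of the basis arrays of Step 1. There are only $O(N^2)$ possible runs, and the supports have bounded size. Hence all numbers of this form can be listed in polynomial time, without knowing $\boldsymbol\beta$. Call this list $\mathcal C$.

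Let $\mathcal R$ consist of $0$, $1$, and all well-defined ratios of two determinants of order at most $c$ with entries in $\mathcal C$. Define
$$\mathcal G=\Big\{\sum_{i=1}^cr_ig_i:\ r_i\in\mathcal R,\ g_i\in\mathcal G_0\Big\}.$$
Because $c$ depends only on $\delta$ and the stencils, $\mathcal G$ can be computed in the stated time.

Consider the members of $\mathcal F$ that define $W$, together with the evaluations on $\mathcal B$. They span the dual of $\mathcal U$, and their values at $\boldsymbol\gamma$ lie in $\mathcal G_0\subset\mathcal G$. Write any other evaluation $\mathbf e_x$ as a combination of a minimal subfamily of them. Together with $\mathbf e_x$, this subfamily is a circuit, so it has fewer than $c$ members by (S.1). It is linearly independent, so Cramer's rule puts the coefficients in $\mathcal R$. Therefore $\gamma_x\in\mathcal G$ for every $x$. ∎

### S3. Proofs of Lemma 3 and Theorem 1

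**Proof of Lemma 3.** We show that, for a suitable $r=O(1+1/\delta)$, every $\boldsymbol\gamma\in\mathcal G^\Omega$ occurs in a configuration of charge at most $(1+\delta)s$, where $s=\|\mathbf D\boldsymbol\gamma\|_0$. The dynamic program of Section 4.1, with budgets $s_1$ and $\lfloor(1+\delta)s_2\rfloor$, then proves the lemma.

*Mark* each domino that meets the support of a contrast that is nonzero at $\boldsymbol\gamma$. There are at most $16s$ marks. On a given cut, *omit* each domino that has at least $r$ marks of that cut strictly on each side of it. The dominoes that remain consist of at most $2r$ marked ones and at most $2r+1$ unmarked stretches. Hence the restriction of $\boldsymbol\gamma$ to them is a certificate. A charged contrast is nonzero or meets an omitted domino. The charge is thus at most $s$ plus $C$ times the number of omitted dominoes.

We choose the dissection at random. Let $\ell_0$ be a power of two that is at least the number of blocks in a row. Place the array of blocks in a square of side $2\ell_0$, at an offset uniform on $\{0,\dots,\ell_0-1\}^2$. Halve the square vertically, halve both parts horizontally, and recurse, ignoring cuts that split nothing. A given line between blocks bisects dyadic squares of side $\ell$ with probability at most $2/\ell$. In that event, each cut on the line has at most $\ell$ dominoes.

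Let $t_1<\dots<t_\mu$ be the positions of the marks on this line. A domino at a position in $[t_i,t_{i+1})$ can be omitted only if $r\le i\le\mu-r$ and $\ell\ge t_{i+r}-t_{i-r+1}$. Summing over dyadic $\ell$, the expected number of omitted dominoes on the line is at most
$$4\sum_{i=r}^{\mu-r}\frac{t_{i+1}-t_i}{t_{i+r}-t_{i-r+1}}.$$
Divide the indices into at most $\mu/r$ groups of at most $r$ consecutive indices. Within a group, each denominator is at least the sum of the numerators, so the group contributes at most one to the sum. The displayed quantity is therefore at most $4\mu/r$.

Adding over all lines, some dissection omits at most $64s/r$ dominoes. It remains to take $r\ge64C/\delta$. ∎

**Proof of Theorem 1.** The minimum in (2.1) is attained, because the feasible set is a finite union of subspaces. It is the value of a least squares problem with rational data and rational linear constraints. Its bit length is thus bounded by a fixed polynomial in the input length, which provides $\Lambda$.

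Since $(1+\delta/3)^2\le1+\delta$, every output in step 2 of Algorithm 1 satisfies the two sparsity bounds. Let $\boldsymbol\beta^*$ be optimal, and put $\rho^*=\|\mathbf y-\boldsymbol\beta^*\|_\omega$. One of the values tried satisfies $\rho^*\le\rho\le2\rho^*$. For this value, Lemma 2 gives a $\boldsymbol\gamma\in\mathcal G^\Omega$ that meets the budgets passed to Lemma 3, with
$$\|\mathbf y-\boldsymbol\gamma\|_\omega\le\rho^*+\eta\rho/6\le(1+\eta/3)\rho^*.$$
Lemma 3 and the inequality $(1+\eta/3)^2\le1+\eta$ prove (i).

For (ii), take $\eta=\delta$, run Algorithm 1 for all $s_1\le p$ and $s_2\le K$, and keep the output with the smallest value of $F$. ∎

### S4. Proof of Theorem 2

The reduction is related to the hardness proof for minimum common integer partitions in Chen *et al.* (2008). By Petrank (1994), there are an integer $B$ and a constant $\kappa>0$ for which the following problem is NP-hard. We are given $3\nu$ elements and a collection of $M$ triples, with each element in at most $B$ triples. We must distinguish instances with $\nu$ disjoint triples from instances with at most $(1-\kappa)\nu$ disjoint triples. Note that $M\le B\nu$.

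Give weight one to the pixels on the border of $\Omega$ and weight zero to the others. Take $s_1=p$, and let $\mathbf y$ vanish on the first row and column. An image that vanishes there is the array of two-dimensional cumulative sums of the matrix $\mathbf D\boldsymbol\beta$, which is otherwise arbitrary. By choosing $\mathbf y$ on the last row and column, we can therefore make zero residual prescribe any row and column sums of $\mathbf D\boldsymbol\beta$ with equal totals.

Number the elements $e=1,\dots,3\nu$. Give each element a row with sum $(B+1)^e$. Give each triple a column whose sum is the total for its three elements. Add one extra row to balance the totals, and pad with rows or columns of sum zero to make the matrix square.

Suppose that there are $\nu$ disjoint triples. Put each element's sum in the column of its triple, and put the sum of each unused triple in the extra row. This matrix has $s_2=2\nu+M$ nonzero entries, so $\mathrm{RSS}(p,s_2)=0$.

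Conversely, take any matrix with the prescribed sums. Form the bipartite graph on its rows and columns whose edges are the nonzero entries. Every component has equal row and column totals. If a component does not contain the extra row, uniqueness of expansions in base $B+1$ shows that its triples partition its elements. Choosing one triple from each such component, other than those made only of padding, gives disjoint triples.

In a negative instance, the $3\nu+M+1$ vertices that are not padding thus lie in at most $(1-\kappa)\nu+1$ components. The matrix then has at least $s_2+\kappa\nu$ nonzero entries. Since $s_2\le(B+2)\nu$, an algorithm with $\delta<\kappa/(B+2)$ returns zero residual exactly on the positive instances. ∎

### S5. Proofs of Theorems 3 and 4

We start with a standard noise bound. Under (A2), a $1/2$-net argument shows that the projection of $\boldsymbol\varepsilon$ on a fixed subspace of dimension $\nu$ has squared norm at most $8\sigma^2(\nu\log5+v)$, with probability at least $1-e^{-v}$. By Lemma 1, $\dim V_S\le|S|+C$, and there are at most $e^{H(s)}$ sets $S$ of size $s$.

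Apply the bound to each $\mathbf XV_S$ with $v=H(|S|)+|S|+u+2$, and to $\mathbb R^n$ with $v=u+1$. For any fixed $\mathbf X$, we find that, with probability at least $1-e^{-u}$,
$$\|\boldsymbol\varepsilon\|\le C_2\sigma(n+u)^{1/2},\qquad|\boldsymbol\varepsilon'\mathbf X\boldsymbol\beta|\le C_2\sigma\{H(\|\mathbf D\boldsymbol\beta\|_0)+1+u\}^{1/2}\|\mathbf X\boldsymbol\beta\|\ \text{ for all }\boldsymbol\beta,\tag{S.2}$$
where $C_2$ depends only on the stencils.

**Proof of Theorem 3.** Use (S.2) for the matrix with rows $\sqrt{\omega_x}\,\mathbf e_x'$, $\omega_x>0$, so that $n\le p$. Rounding the data changes $\boldsymbol\varepsilon$ by at most $\sigma$ in norm, which only requires a larger $C_2$.

Fix $\boldsymbol\beta$ and let $s=\|\mathbf D\boldsymbol\beta\|_0$. By Theorem 1 and the choice of $\hat s$,
$$\|\mathbf y-\hat{\boldsymbol\beta}\|_\omega^2+A\sigma^2H(\hat s)\le(1+1/p)\|\mathbf y-\boldsymbol\beta\|_\omega^2+A\sigma^2H(s).$$
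Write $\hat E=\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\omega^2$ and $E=\|\boldsymbol\beta-\boldsymbol\beta_0\|_\omega^2$. Expanding the squares gives
$$\hat E\le E+\frac2p(E+\|\boldsymbol\varepsilon\|^2)+2\boldsymbol\varepsilon'\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)+A\sigma^2\{H(s)-H(\hat s)\}.$$
Since $\|\mathbf D(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_0\le2\hat s+s$, (S.2) bounds the cross term by
$$\tfrac12(\hat E+E)+4C_2^2\sigma^2\{2H(\hat s)+H(s)+1+u\}.$$
Taking $A=8C_2^2$ and rearranging proves the theorem for $N\ge2$, because then $p\ge4$. For $N=1$ the candidates are exact minimizers (Remark 1), so the terms with the factor $1/p$ are absent. ∎

**Proof of Theorem 4.** Put $\theta=C_0^{-2}$, and let $\mathbf P_S$ be the orthogonal projection on $V_S$. For a given $\mathbf z$, define
$$\Delta=\max_{|S|\le Lq/2}\|\mathbf P_S(\mathbf z-\boldsymbol\beta_0)\|.$$
We first show that
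$$\|\mathcal P(\mathbf z)-\boldsymbol\beta_0\|\le(1+\theta/2)\Delta.\tag{S.3}$$

Each pixel indicator lies in some $V_S$ with $|S|\le c_1$, so $\|\mathbf z-\boldsymbol\beta_0\|^2\le p\Delta^2$. Since $\boldsymbol\beta_0$ is feasible for every budget $s^{(i)}$, each $R_i$ exceeds the corresponding minimum by at most $\Delta^2/T$.

Let $S_i^*$ be the union of the supports of $\mathbf D\mathbf b_i$ and $\mathbf D\boldsymbol\beta_0$, and write $\mathbf P_i=\mathbf P_{S_i^*}$. For $i\le T$,
$$|S_i^*|\le s^{(i+1)}\le(T+2)(1+1/T)^{T+1}q\le4Tq\le Lq/2.$$
For $i<T$, the vector $\mathbf P_i\mathbf z$ is feasible for the budget $s^{(i+1)}$. Hence
$$\|\mathbf b_i-\mathbf P_i\mathbf z\|^2=R_i-\|\mathbf z-\mathbf P_i\mathbf z\|^2\le R_i-R_{i+1}+\Delta^2/T.$$
Moreover,
$$R_0-R_T\le\|\mathbf z-\boldsymbol\beta_0\|^2+\Delta^2/T-\|\mathbf z-\mathbf P_T\mathbf z\|^2=\|\mathbf P_T(\mathbf z-\boldsymbol\beta_0)\|^2+\Delta^2/T\le2\Delta^2.$$
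The selected index therefore satisfies $\|\mathbf b_i-\mathbf P_i\mathbf z\|^2\le3\Delta^2/T\le\theta^2\Delta^2/4$. Together with $\|\mathbf P_i\mathbf z-\boldsymbol\beta_0\|\le\Delta$, this proves (S.3).

Now let $\mathbf v_j=\hat{\boldsymbol\beta}^{(j)}-\boldsymbol\beta_0$, so that $\|\mathbf D\mathbf v_j\|_0\le Lq/2$. Up to the rounding error,
$$\mathbf z^{(j)}-\boldsymbol\beta_0=\{\mathbf I-(nC_0)^{-1}\mathbf X'\mathbf X\}\mathbf v_j+(nC_0)^{-1}\mathbf X'\boldsymbol\varepsilon.$$
Given $|S|\le Lq/2$, let $S'$ be the union of $S$ and the support of $\mathbf D\mathbf v_j$. By (A3), the quadratic form of the matrix in braces has eigenvalues in $[0,1-\theta]$ on $V_{S'}$. The projection of the first term on $V_S$ thus has norm at most $(1-\theta)\|\mathbf v_j\|$.

On the event (S.2) with $u=H(q)$, condition (A3) bounds the projection of the second term by $Cr_n$. The rounding error is at most $r_n$. By (S.3),
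$$\|\mathbf v_{j+1}\|\le(1-\theta/2)\|\mathbf v_j\|+Cr_n,$$
and iterating proves (i).

Under the conditions of (ii), $|\mathbf d_k'\mathbf v_j|<\tau\le b_n/2$ for every $k$. Hence $\hat S=S_0$. The least squares estimator over $V_{S_0}$ is unique by (A3), which completes the proof. ∎
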